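\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gs}{\overline{\mathcal{G}_\sigma}}
\newcommand{\Xs}[1]{\overline{\mathcal{X}_{#1}}}
\newcommand{\net}[2]{\mathrm{NET}[#1,#2]}
\newcommand{\tv}{d_{TV}}
\newcommand{\Ntv}{N_{TV}}
\newcommand{\rms}{\|.\|_2^{\ell_2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Noisy Layers\\ with Unbounded Weights Have Small Covers}
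\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fathollah Pour and Ashtiani showed that a sigmoid layer with unbounded weights has a small total variation cover once its input and output are perturbed by Gaussian noise. We give a one-page proof. It rounds the direction and the length of each weight vector and controls each rounding by a one-dimensional integral. The activation only needs to be monotone and bounded. For a sigmoid layer with $d$ inputs and $p$ outputs, accuracy $\epsilon\le1$ and noise scale $\sigma\le1$, the cover has at most $(6p\sqrt d/(\epsilon\sigma^2))^{pd}$ elements. This improves the original bound whenever $p\le 9d^2$. It corrects that bound for very wide layers, where we show that the original statement fails. We also derive the resulting bounds for deep networks.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

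\section{Introduction}

Let $x\mapsto\Phi(W^\top x)$ be a sigmoid layer whose weight matrix $W\in\bR^{d\times p}$ is unrestricted. Is there a short list of layers such that each $W$ is imitated, on all bounded inputs at once, by one member of the list? Such a list would let us discretize a layer of a deep network without knowing what the preceding layers do.

In general there is no finite list. Already for $d=p=1$, any two of the weights $10,10^2,10^3,\ldots$ give functions that differ by more than $1/4$ somewhere on $[0,1]$. \citet{FA22}, cited below as [FA], found that noise changes the answer. Their main theorem (Theorem~25) concerns a layer whose input lies in $[-1,1]^d$, with Gaussian noise of scale $\sigma$ added to both input and output. It asserts that $K(d,\epsilon,\sigma)^{p(d+1)}$ layers suffice for accuracy $\epsilon$ in total variation (TV) distance, where
\begin{equation}\label{eq:K}
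K(d,\epsilon,\sigma)=\frac{30\,d^{5/2}}{\epsilon^{3/2}\sigma^2}\,
\sqrt{\ln\Big(\frac{5d}{\epsilon\sigma}-1\Big)}\;\ln\Big(\frac{5d}{\epsilon\sigma}\Big).
\end{equation}
Their norm-free bound for deep networks rests on this theorem.

The proof in [FA] approximates the input distribution by a kernel density estimate, and then by a finite Gaussian mixture. It truncates the input with a chi-squared tail bound and separates small weights from large ones. Small weights are treated by Lipschitz continuity. Large weights require a geometric study of the region where two neurons both saturate. The resulting Wasserstein cover is finally converted into a TV cover.

Our proof has no density approximation, no truncation and no cutoff on the weights. The main observation is that, as a weight vector is stretched along a ray, the neuron's output at each fixed input moves in one direction only. Since the output is bounded, \emph{the entire infinite ray has finite length} when distance is measured by the expected change in the output. We cut the ray into $n$ pieces according to this length. A net of the unit sphere then takes care of the directions.

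One qualification is unavoidable. The bound $K(d,\epsilon,\sigma)^{p(d+1)}$ is false when $p$ is very large compared with $d$, because the base must grow with $p$. Our bound holds for all values of the parameters. It implies the bound of [FA] under the assumption $\sigma\le1$ made in their proof, once the first argument of $K$ is corrected to $\max\{d,\sqrt p/3\}$. For $p\le9d^2$ this correction changes nothing.

\medskip
{\bf Contributions and Organization.}
\begin{itemize}
\item Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:neuron} gives a cover for a single neuron (Lemma~\ref{lem:neuron}).
\item Section~\ref{sec:layer} states the main theorem for all bounded monotone activations (Theorem~\ref{thm:main}). Its entire proof is Appendix~\ref{app:main}, together with two textbook facts that are proved in Appendix~\ref{app:facts}.
\item Section~\ref{sec:compare} recovers the single-layer bounds of [FA] (Corollaries~\ref{cor:sigmoid} and~\ref{cor:general}) and shows that the correction is needed (Proposition~\ref{prop:wide}).
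\item Section~\ref{sec:deep} derives the bounds for deep networks (Theorem~\ref{thm:deep} and Corollary~\ref{cor:deep}).
\end{itemize}

\section{Related work}

Analog noise has long been known to limit the capacity of a network. \citet{MO98} show that it reduces analog computational models to the power of finite automata, and they bound the VC dimension of such models. TV covering numbers for random hypotheses were introduced in [FA], and \citet{FA23} apply these tools to noisy recurrent networks. We know of no proof of the single-layer theorem other than the one in Appendices~D and~J of [FA].

We use no result of [FA], but we keep several of their ideas. These are covering one neuron at a time, discretizing directions and lengths separately, using the output noise to pass to TV distance, and joining layers by the data processing inequality. What we change is the choice of the lengths and the estimates for the two rounding errors.

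Both estimates have relatives in the literature. In smoothed online learning, \citet{BS22} and \citet{BRS23} use bounded densities of one-dimensional projections to control linear thresholds. The latter paper shows that thresholds become Lipschitz in expectation and covers them uniformly over the input distributions. Our estimate for directions is of this kind. We prove it with the familiar rotation of a Gaussian pair into independent coordinates, as in the Maurey--Pisier argument \citep{P86}. Our choice of lengths adapts the quantile partition used to prove the Glivenko--Cantelli theorem \citep[Chapter~19]{V98}. The first layer of a deep network is handled by the classical quantization argument \citep[Chapter~12]{AB99}.

\section{Notations and background}\label{sec:notation}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $[k]$ for $\{1,\dots,k\}$. The letters $G$ and $Z$ denote a standard Gaussian scalar and vector, independent of the variables to which they are added. The TV distance $\tv(Y,Y')$ is the supremum of $|\bP[Y\in E]-\bP[Y'\in E]|$ over Borel sets $E$.

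Fix $\sigma>0$. As in [FA], the class $\Gs$ has the single member $x\mapsto x+\sigma Z$, with fresh noise at every use. The set $\Xs{B,d}$ consists of the random variables with values in $[-B,B]^d$, and $\Gs\circ\Xs{B,d}$ consists of these variables with noise added. Classes are composed member by member.

\begin{definition}[Single-layer networks]
Given $\phi:\bR\to\bR$, let $\Phi$ apply $\phi$ to each coordinate, and put $\net dp=\{x\mapsto\Phi(W^\top x)\mid W\in\bR^{d\times p}\}$. The sigmoid activation is $\phi(t)=1/(1+e^{-t})$.
\end{definition}

\begin{definition}[Uniform covering numbers]
Let $\overline{\cF}$ be a class of random maps and $\Gamma$ a set of random inputs. Then $N_U(\epsilon,\overline{\cF},m,\tv^\infty,\Gamma)$ is the least $N$ such that, for any $X_1,\dots,X_m\in\Gamma$, some set $C\subseteq\overline{\cF}$ of size at most $N$ satisfies
\[
\min_{\hat f\in C}\;\max_{k\in[m]}\;\tv\big(f(X_k),\hat f(X_k)\big)\le\epsilon\qquad\text{for all }f\in\overline{\cF}.
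\]
This number is nondecreasing in $m$, and $m=\infty$ denotes its limit. For a deterministic class $\cF$, we define $N_U(\epsilon,\cF,m,\rms)$ in the same way, using points $x_1,\dots,x_m\in\bR^d$ and the distance $\big(\frac1m\sum_k\|f(x_k)-\hat f(x_k)\|^2\big)^{1/2}$.
\end{definition}

We abbreviate the quantity in the main theorem by
\[
\Ntv(\epsilon,d,p,B)=N_U\big(\epsilon,\;\Gs\circ\net dp,\;\infty,\;\tv^\infty,\;\Gs\circ\Xs{B,d}\big).
\]

\section{Covering a single neuron}\label{sec:neuron}

We begin with one neuron and use only the noise at its input.

\begin{lemma}[A global cover for one neuron]\label{lem:neuron}
Let $\phi$ be monotone, with values in an interval of length $A>0$, and let $\kappa=1+B\sqrt d/\sigma$. For each integer $n\ge1$ there is a set $C\subset\bR^d$ with $|C|\le(3n)^d$ such that every $w\in\bR^d$ has a $v\in C$ satisfying
\[
\bE\,\big|\phi(\ip wX)-\phi(\ip vX)\big|\le\frac{A\kappa}{n}\qquad\text{for all }X\in\Gs\circ\Xs{B,d}.
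\]
\end{lemma}

The set $C$ combines at most $3^dn^{d-1}$ directions with at most $n$ lengths. Replacing a direction $a$ by a nearby direction $b$ is cheap at every length, because $\ip{a+b}X$ and $\ip{a-b}X$ are independent once the noiseless input is fixed. The cost of changing the length is at most the increment of one bounded nondecreasing function, and we choose the lengths by cutting its range into $n$ intervals. The proof is in Appendix~\ref{app:main}.

\section{Uniform TV covers for a noisy layer}\label{sec:layer}

\begin{theorem}[A global TV cover for every bounded monotone activation]\label{thm:main}
Let $\phi$ be monotone, with values in an interval of length $A>0$. For all $d,p\in\bN$ and all $B,\epsilon,\sigma>0$,
\[
\Ntv(\epsilon,d,p,B)\le\max\left\{1,\;\frac{3pA(B\sqrt d+\sigma)}{\epsilon\sigma^2}\right\}^{pd}.
\]
Moreover, a single cover of this size works for all inputs in $\Gs\circ\Xs{B,d}$ simultaneously.
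\end{theorem}

The proof applies Lemma~\ref{lem:neuron} to each column of $W$ and then uses the output noise; see Appendix~\ref{app:main}. The activation need not be continuous, so threshold units are included.

\subsection{Comparing with the original bounds}\label{sec:compare}

The next two corollaries follow from Theorem~\ref{thm:main} by comparing constants. The proofs for this subsection are in Appendix~\ref{app:compare}.

\begin{corollary}[Theorem 25 of {[FA]}, corrected for wide layers]\label{cor:sigmoid}
Let $\phi$ be the sigmoid, $d,p\in\bN$ and $\epsilon,\sigma\in(0,1]$. With $d_*=\max\{d,\sqrt p/3\}$,
\[
\Ntv(\epsilon,d,p,1)\le\Big(\frac{6p\sqrt d}{\epsilon\sigma^2}\Big)^{pd}\le K(d_*,\epsilon,\sigma)^{p(d+1)}.
\]
In particular, $\Ntv(\epsilon,d,p,1)\le K(d,\epsilon,\sigma)^{p(d+1)}$ whenever $p\le9d^2$.
\end{corollary}

For $\epsilon\ge1$ the covering number is trivially $1$. The statement in [FA] allows any $\sigma<5d/\epsilon$, but its proof assumes $\sigma\le1$. Some such restriction is needed, since $K$ vanishes at $\sigma=5d/(2\epsilon)$.

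Appendix~D of [FA] gives a more general form for monotone $L$-Lipschitz activations with values in $[-B,B]$. It also follows from Theorem~\ref{thm:main}.

\begin{corollary}[The form for Lipschitz activations]\label{cor:general}
Let $\phi:\bR\to[-B,B]$ be monotone and $L$-Lipschitz with $L\ge1$. Let $\epsilon,\sigma\in(0,1]$ and $p\le d^2$, and put $\eta=\epsilon\sigma/((4+B)d)$. Suppose that $\eta\le B/e$ and that $\phi$ takes both values $\pm(B-\eta)$ on $[-u,u]$. Then
\[
\Ntv(\epsilon,d,p,B)\le\left(\frac{4(4+B)^{3/2}}{(2\pi)^{1/4}}\cdot\frac{d^{5/2}L\sqrt{Bu}}{\epsilon^{3/2}\sigma^2}\,\ln\frac B\eta\right)^{p(d+1)}.
\]
\end{corollary}

The condition $\eta\le B/e$ is assumption $(*)$ in the proof of [FA]. A normalization such as $L\ge1$ is necessary: replacing $\phi(t)$ by $\phi(\lambda t)$ leaves the class unchanged but multiplies $L\sqrt u$ by $\sqrt\lambda$.

Finally, the dependence of the base on $p$ cannot be removed.

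\begin{proposition}[The base must grow with the width]\label{prop:wide}
For the sigmoid and any fixed $d$ and $\sigma$, we have $\Ntv(1/4,d,p,1)^{1/p}\to\infty$ as $p\to\infty$.
\end{proposition}

The discrepancy arises in Appendix~D of [FA], where the errors of $p$ neurons are added up with a factor $d$. That step is valid for $p\le d$, a range contained in both corollaries.

\section{Uniform covering numbers for deep networks}\label{sec:deep}

In this section $\phi$ is the sigmoid and $T\ge2$. Let $\cH$ consist of the maps $x\mapsto\bE f(x)$ with
\[
f\in\Gs\circ\net{p_{T-1}}{p_T}\circ\cdots\circ\Gs\circ\net{p_1}{p_2}\circ\Gs\circ\net d{p_1}.
\]
Put $\tau=\epsilon/(T\sqrt{p_T})$. We assume $\tau\le1$, since otherwise one function covers $\cH$. Define
\[
N_1=N_U(2\sigma\tau,\net d{p_1},m,\rms),\qquad N_i=\Ntv(\tau,p_{i-1},p_i,1)\quad(2\le i\le T).
\]

\begin{theorem}[From layers to networks]\label{thm:deep}
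We have
\[
N_U(\epsilon,\cH,m,\rms)\le M\prod_{i=1}^{T-1}N_i,\qquad\text{where}\quad M=\left(3\left\lceil\frac{\sqrt{p_{T-1}}+\sigma}{\tau\sigma}\right\rceil\right)^{p_Tp_{T-1}}.
\]
If $15\sigma\sqrt{\ln(e/\tau)}\le\sqrt{p_T}$, the inequality also holds with $N_T$ in place of $M$.
\end{theorem}

The proof replaces the layers one at a time. The second conclusion is Theorem~27 of [FA], which is stated there with no condition on $\sigma$. Their passage from TV distance to expectations requires bounded outputs, but the final noise makes the outputs unbounded. Some condition is in fact necessary.

\begin{proposition}[Large noise can hide the last layer]\label{prop:noise}
Let $T=m=2$, $d=p_1=p_2=1$ and $\epsilon=2/\sigma^2$. Then $N_U(\epsilon,\cH,m,\rms)>N_1N_2$ for all sufficiently large $\sigma$.
\end{proposition}

The explicit bound needs only the first, unconditional, part of Theorem~\ref{thm:deep}.

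\begin{corollary}[A norm-free bound for deep networks]\label{cor:deep}
For all widths, all $m$ and all $\epsilon,\sigma\in(0,1]$,
\begin{align*}
\ln N_U(\epsilon,\cH,m,\rms)\le{}&dp_1\ln\frac{em\max\{1,\sqrt{p_1}/d\}}{2\sigma\tau}
+\sum_{i=2}^{T-1}p_ip_{i-1}\ln\frac{6p_i\sqrt{p_{i-1}}}{\tau\sigma^2}\\
&+p_Tp_{T-1}\ln\frac{9\sqrt{p_{T-1}}}{\tau\sigma}.
\end{align*}
If $p_1\le d^2$ and $p_i\le9p_{i-1}^2$ for $2\le i<T$, the right side is at most
\[
dp_1\ln\frac{em}{2\sigma\tau}+\sum_{i=2}^Tp_ip_{i-1}\ln K(p_{i-1},\tau,\sigma).
\]
\end{corollary}

The last expression is exactly the bound in Corollary~28 of [FA]. Every architecture in their experiments meets the conditions on the widths. Appendix~\ref{app:deep} contains the proofs for this section.

\medskip
{\bf Limitations and Future Work.}
Our bounds cover all widths, but we have not determined the exact range in which the formulas printed in [FA] hold. In particular, we neither prove nor refute their Corollary~28 when the conditions on the widths fail. We do not know whether the factor $\sigma^{-2}$ in Theorem~\ref{thm:main} is optimal. Both rounding estimates use the boundedness of $\phi$, so they do not apply to ReLU layers.

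\appendix

\section{Two standard facts}\label{app:facts}

\begin{lemma}[Gaussian shifts]\label{lem:shift}
If $Z$ is independent of the pair $(Y,Y')$, then
\[
\tv(Y+\sigma Z,\;Y'+\sigma Z)\le\frac{\bE\|Y-Y'\|}{\sqrt{2\pi}\,\sigma}.
\]
\end{lemma}
\begin{proof}
For fixed $y\ne y'$, the density of $y+\sigma Z$ exceeds that of $y'+\sigma Z$ exactly on the half-space of points closer to $y$. Their TV distance is therefore $\bP[|G|\le\|y-y'\|/(2\sigma)]\le\|y-y'\|/(\sqrt{2\pi}\sigma)$. In general, condition on $(Y,Y')$ and average.
\end{proof}

\begin{lemma}[A net of the sphere]\label{lem:sphere}
For $n\ge1$ there is a set of at most $3^dn^{d-1}$ unit vectors in $\bR^d$ such that every unit vector is within distance $1/n$ of one of them.
\end{lemma}
\begin{proof}
Take a maximal set of unit vectors with mutual distances greater than $1/n$. The balls of radius $\frac1{2n}$ around them are disjoint and lie between the spheres of radii $1\pm\frac1{2n}$. Comparing volumes, their number is at most
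\[
(2n+1)^d-(2n-1)^d=2\sum_{j\text{ odd}}\binom dj(2n)^{d-j}\le(3^d-1)\,n^{d-1}.\qedhere
\]
\end{proof}

\section{Proofs of the lemma and theorem in Sections~\ref{sec:neuron} and~\ref{sec:layer}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:neuron}}
\begin{proof}
After an affine change of its values, we may assume that $\phi:\bR\to[0,1]$ is nondecreasing and $A=1$. Let $R=B\sqrt d$, so that $\kappa=1+R/\sigma$. Our choice of $v$ will depend on $w$ but not on $X$. By conditioning on the noiseless input, it thus suffices to treat $X=x+\sigma Z$ with $x$ fixed and $\|x\|\le R$.

\paragraph{Changing the direction.} Let $r\ge0$, and let $a,b$ be unit vectors with $\|a-b\|\le1/n$. Put
\[
U=\tfrac12\ip{a+b}X,\qquad D=\tfrac12\ip{a-b}X.
\]
These Gaussian variables are independent, since $a+b$ is orthogonal to $a-b$. We have $\bE|D|\le(R+\sigma)/(2n)$. Also $\|a+b\|^2=4-\|a-b\|^2\ge3$, so the density of $U$ is at most $2/(\sqrt{6\pi}\sigma)\le1/(2\sigma)$.

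For any nondecreasing $F:\bR\to[0,1]$ and any $t\ge0$,
\[
\int_{\bR}\big(F(s+t)-F(s-t)\big)\,ds=\lim_{y\to\infty}\Big(\int_{y-t}^{y+t}F-\int_{-y-t}^{-y+t}F\Big)\le2t.
\]
Condition on $D$ and apply this with $F(s)=\phi(rs)$ and $t=|D|$. We obtain
\begin{equation}\label{eq:direction}
\bE\big|\phi(r\ip aX)-\phi(r\ip bX)\big|=\bE\big|F(U+D)-F(U-D)\big|\le\frac{\bE|D|}{\sigma}\le\frac\kappa{2n}.
\end{equation}

\paragraph{Changing the length.} For every unit vector $b$, the variable $\ip bX$ is Gaussian with variance $\sigma^2$ and mean in $[-R,R]$. Its density is therefore bounded by the even function
\[
g(s)=\frac1{\sqrt{2\pi}\sigma}\exp\Big(-\frac{\max\{|s|-R,0\}^2}{2\sigma^2}\Big),\qquad\text{for which}\quad\int_0^\infty g=\frac R{\sqrt{2\pi}\sigma}+\frac12\le\frac\kappa2.
\]
For $r\ge0$ define
\[
\psi(r)=\int_0^\infty\big(\phi(rs)-\phi(-rs)\big)\,g(s)\,ds\;\in\;[0,\kappa/2].
\]
For each $s>0$, the value $\phi(rs)$ is nondecreasing in $r$ and the value $\phi(-rs)$ is nonincreasing in $r$. Hence, for all $r,r'\ge0$,
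\begin{equation}\label{eq:length}
\bE\big|\phi(r\ip bX)-\phi(r'\ip bX)\big|\le\int_{\bR}\big|\phi(rs)-\phi(r's)\big|\,g(s)\,ds=|\psi(r)-\psi(r')|.
\end{equation}

\paragraph{The cover.} Cut $[0,\kappa/2]$ into $n$ intervals of length $\kappa/(2n)$. For each interval that meets the range of $\psi$, select one $r'$ with $\psi(r')$ in that interval. Let $C$ consist of the vectors $r'b$, where $r'$ is a selected length and $b$ belongs to the net of Lemma~\ref{lem:sphere}. Then $|C|\le n\cdot3^dn^{d-1}=(3n)^d$.

Write any $w$ as $ra$ with $r\ge0$ and $\|a\|=1$. Choose $v=r'b\in C$ with $\|a-b\|\le1/n$ and $|\psi(r)-\psi(r')|\le\kappa/(2n)$. Adding \eqref{eq:direction} and \eqref{eq:length} bounds the error by $\kappa/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $W,V$ have columns $w_j,v_j$, and let $X\in\Gs\circ\Xs{B,d}$. By Lemma~\ref{lem:shift} and $\|\cdot\|\le\|\cdot\|_1$,
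\begin{equation}\label{eq:columns}
\tv\big(\Phi(W^\top X)+\sigma Z,\;\Phi(V^\top X)+\sigma Z\big)\le\frac1{2\sigma}\sum_{j=1}^p\bE\big|\phi(\ip{w_j}X)-\phi(\ip{v_j}X)\big|.
\end{equation}
Put $y=pA\kappa/(2\sigma\epsilon)$. If $y\le1$, the right side is always at most $pA/(2\sigma)\le\epsilon$, so one matrix is a cover. Otherwise apply Lemma~\ref{lem:neuron} with $n=\lceil y\rceil\le2y$ to each column of $W$. This gives a $V$ for which \eqref{eq:columns} is at most $pA\kappa/(2\sigma n)\le\epsilon$ for every $X$. The number of possible $V$ is at most
\[
(3n)^{pd}\le(6y)^{pd}=\Big(\frac{3pA(B\sqrt d+\sigma)}{\epsilon\sigma^2}\Big)^{pd}.\qedhere
\]
\end{proof}

\section{Proofs of the corollaries and proposition in Section~\ref{sec:compare}}\label{app:compare}

\subsection{Proof of Corollary~\ref{cor:sigmoid}}
\begin{proof}
The first inequality is Theorem~\ref{thm:main} with $A=B=1$, since $\sqrt d+\sigma\le2\sqrt d$. For the second, use $p\le9d_*^2$ and $30\sqrt{\ln4}\,\ln5>54$ to get
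\begin{equation}\label{eq:base}
1\le\frac{6p\sqrt d}{\epsilon\sigma^2}\le\frac{54\,d_*^{5/2}}{\epsilon^{3/2}\sigma^2}\le K(d_*,\epsilon,\sigma).
\end{equation}
The claim follows because $pd\le p(d+1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}
\begin{proof}
Let $Q=6B(1+B)d^{5/2}/(\epsilon\sigma^2)$, and note that $Q\ge B/\eta>1$. Theorem~\ref{thm:main} with $A=2B$ and $p\le d^2$ bounds the covering number by $Q^{pd}$. It remains to check that the base in the corollary is at least $Q$.

The Lipschitz condition gives $Lu\ge B-\eta\ge(1-1/e)B$. As $L\ge1$, this yields $L\sqrt{Bu}\ge B\sqrt{1-1/e}$. Now combine
\[
\frac{4\sqrt{1-1/e}}{(2\pi)^{1/4}}>2,\qquad(4+B)^{3/2}\ge8+3B\ge3(1+B),\qquad\ln\frac B\eta\ge1,\qquad\epsilon^{-3/2}\ge\epsilon^{-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wide}}
\begin{proof}
Fix $k\in\bN$. At most $2^pk^{p/2}$ words of $[k]^p$ differ from a given word in fewer than $p/2$ positions. Greedy selection thus gives at least $(\sqrt k/2)^p$ words, any two of which differ in at least $p/2$ positions. To a selected word $c$, assign the layer whose $j$th weight vector is $(10^{c_j}/\sigma,0,\dots,0)$. On the noisy version of the input $0$, its outputs are $\phi(10^{c_j}G)+\sigma Z_j$ for $j\in[p]$.

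Take two selected words. By pigeonholing, there are symbols $i<i'$ and a set $J$ of at least $p/(2k^2)$ positions on which one word equals $i$ and the other equals $i'$. Averaging the outputs over $J$ gives
\[
\phi(10^iG)+\xi\quad\text{and}\quad\phi(10^{i'}G)+\xi,\qquad\text{where }\xi\sim\cN(0,\sigma^2/|J|).
\]
Consider the interval $[\phi(-2\cdot10^i),\phi(2\cdot10^i)]$. As $|J|\to\infty$, the probabilities that the two averages lie in it tend to $\bP[|G|\le2]>0.95$ and $\bP[|G|\le2\cdot10^{i-i'}]<0.16$, respectively.

There are only finitely many pairs $(i,i')$. So for all large $p$, any two selected layers have outputs at TV distance greater than $1/2$, and no element of a $1/4$-cover can serve both. Hence $\liminf_p\Ntv(1/4,d,p,1)^{1/p}\ge\sqrt k/2$ for every $k$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:deep}}\label{app:deep}

We use two basic properties of TV distance. Applying the same independent random map to two variables cannot increase their distance; this is the data processing inequality. Also, if two real variables take values in an interval of length $\ell$, their means differ by at most $\ell$ times their TV distance. Projecting onto unit vectors gives
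\begin{equation}\label{eq:means}
\|\bE Y-\bE Y'\|\le\sqrt p\;\tv(Y,Y')\qquad\text{for }Y,Y'\text{ with values in }[0,1]^p.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:deep}}
\begin{proof}
Fix $x_1,\dots,x_m$, and let $\overline{\cF_i}$ be the class formed by the first $i$ noisy layers. We claim that for $i<T$ there is a set $C_i\subseteq\overline{\cF_i}$ of size at most $N_1\cdots N_i$ such that each $f\in\overline{\cF_i}$ has an $\hat f\in C_i$ with
\begin{equation}\label{eq:induction}
\Big(\frac1m\sum_{k=1}^m\tv\big(f(x_k),\hat f(x_k)\big)^2\Big)^{1/2}\le\Big(i-\frac15\Big)\tau.
\end{equation}
For $i=1$ this follows from Lemma~\ref{lem:shift}, since $2/\sqrt{2\pi}<4/5$. For $i>1$, the finitely many variables $\hat f(x_k)$ with $\hat f\in C_{i-1}$ lie in $\Gs\circ\Xs{1,p_{i-1}}$. On these inputs the $i$th noisy layer has a $\tau$-cover of size at most $N_i$. Compose it with $C_{i-1}$ to form $C_i$. If $\hat l$ is the cover element for a noisy layer $l$, the triangle and data processing inequalities give
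\[
\tv\big(l(f(x_k)),\hat l(\hat f(x_k))\big)\le\tv\big(f(x_k),\hat f(x_k)\big)+\tau.
\]
Minkowski's inequality completes the induction.

The last noise has mean zero, so each member of $\cH$ has the form $x\mapsto\bE\Phi(W^\top f(x))$ with $f\in\overline{\cF_{T-1}}$. By data processing, \eqref{eq:means} and \eqref{eq:induction}, replacing $f$ by $\hat f$ moves this function by at most $(T-\frac65)\tau\sqrt{p_T}$ in the metric $\rms$. Since $T\tau\sqrt{p_T}=\epsilon$, it suffices to find a list of matrices that contains, for each $W$, a $V$ with
\begin{equation}\label{eq:last}
\big\|\bE\Phi(W^\top X)-\bE\Phi(V^\top X)\big\|\le\tfrac65\tau\sqrt{p_T}\qquad\text{for all }X=\hat f(x_k),\ \hat f\in C_{T-1},\ k\in[m].
\end{equation}
Applying Lemma~\ref{lem:neuron} to each column with $n=\lceil(\sqrt{p_{T-1}}+\sigma)/(\tau\sigma)\rceil$ gives error at most $\tau$ in every coordinate. This is a list of size at most $M$, which proves the first assertion.

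For the second assertion, take instead a $\tau$-cover in TV distance of the last noisy layer on these inputs. It has at most $N_T$ elements. Let $Y=\Phi(W^\top X)$ and $Y'=\Phi(V^\top X)$, so that $\tv(Y+\sigma Z,Y'+\sigma Z)\le\tau$. For a unit vector $a$, both $\ip aY$ and $\ip a{Y'}$ lie in one interval of length $\sqrt{p_T}$. Extend this interval by $\sigma s$ at each end, where $s=\sqrt{2\ln(1/\tau)}$. Clip $\ip a{Y+\sigma Z}$ and $\ip a{Y'+\sigma Z}$ to the extended interval. The two ends move a mean in opposite directions, each by at most $\sigma\,\bE\max\{G-s,0\}\le\sigma\tau/\sqrt{2\pi}$. Therefore
\[
|\ip a{\bE Y-\bE Y'}|\le\tau\big(\sqrt{p_T}+2\sigma s\big)+\sigma\tau\le\tau\Big(\sqrt{p_T}+3\sigma\sqrt{\ln(e/\tau)}\Big),
\]
where the last step is Cauchy--Schwarz. The condition on $\sigma$ now gives \eqref{eq:last}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:deep}}

The first layer receives noiseless inputs, so it needs a separate, classical, estimate.

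\begin{lemma}[Covering a sigmoid layer on a finite sample]\label{lem:first}
For $0<\alpha\le1$,
\[
N_U(\alpha,\net dp,m,\rms)\le\Big(\frac{em\max\{1,\sqrt p/d\}}\alpha\Big)^{dp}.
\]
\end{lemma}
\begin{proof}
Fix $x_1,\dots,x_m$ and let $\beta=\alpha/\sqrt p$. For $w\in\bR^d$, record the outcomes of the tests $\ip w{x_k}\ge\phi^{-1}(j\beta)$, for $k\in[m]$ and integers $0<j<1/\beta$. There are $q\le m/\beta$ tests. Two neurons with the same record differ by at most $\beta$ at each $x_k$.

No $d+1$ tests can show all combinations of outcomes. Indeed, their sample points $y_l$ satisfy a nontrivial relation $\sum_l\lambda_ly_l=0$. Suppose that $w$ passes exactly the tests with $\lambda_l>0$ and $w'$ passes exactly the others. Then $\sum_l\lambda_l\ip{w-w'}{y_l}>0$, a contradiction.

By the lemma of \citet{S72}, a family of binary strings of length $q$ with this property has at most $\sum_{i\le d}\binom qi$ members. This sum is at most $(eQ/d)^d$ for any $Q\ge\max\{q,d\}$. Take $Q=m\max\{d,\sqrt p\}/\alpha$, keep one weight vector for each record, and choose each of the $p$ columns among these vectors.
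\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Apply the first part of Theorem~\ref{thm:deep}. Bound $N_1$ by Lemma~\ref{lem:first} with $\alpha=2\sigma\tau\le1$, and bound $N_2,\dots,N_{T-1}$ by Corollary~\ref{cor:sigmoid}. The ceiling in $M$ is at most $3\sqrt{p_{T-1}}/(\tau\sigma)$. This proves the first bound. For the second, apply \eqref{eq:base} with $\tau$ in place of $\epsilon$ to the middle layers, and note that $9\sqrt{p_{T-1}}/(\tau\sigma)\le K(p_{T-1},\tau,\sigma)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}
\begin{proof}
Here $\tau=\sigma^{-2}$, and Lemma~\ref{lem:first} gives $N_1\le e\sigma$ for $\sigma\ge2$. Put $F_u(y)=\bE\phi(u(y+\sigma G))$. By symmetry $F_u(0)=1/2$, so Lemma~\ref{lem:shift} gives $|F_u(y)-1/2|\le1/\sigma$ for $|y|\le1$.

We first show that $N_2=1$. For $X\in\Gs\circ\Xs{1,1}$, the variable $\Delta=\phi(uX)-1/2$ satisfies $|\Delta|\le1/2$ and $|\bE\Delta|\le1/\sigma$. The density $\gamma$ of $\cN(0,\sigma^2)$ has $\|\gamma'\|_1\le1/\sigma$ and $\|\gamma''\|_1\le2/\sigma^2$. By Taylor's formula,
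\[
\big\|\bE\gamma(\cdot-\Delta)-\gamma\big\|_1\le|\bE\Delta|\,\|\gamma'\|_1+\tfrac12\,\bE[\Delta^2]\,\|\gamma''\|_1\le\frac5{4\sigma^2}\le2\tau.
\]
Thus the layer with weight $0$ is within TV distance $\tau$ of every other layer, on every input.

Next, the values of $\cH$ on the sample $\{0,1\}$ are the pairs $(F_u(1/2),F_u(y))$ with $u\in\bR$ and $0<y<1$. As $u$ goes from $0$ to $\infty$, the first coordinate passes continuously from $1/2$ to $1/2+c$, where $c=\bP[0<G<1/(2\sigma)]=\Theta(1/\sigma)$. As $y$ goes from $0$ to $1/2$, the second coordinate passes continuously from $1/2$ to the first. The pairs therefore fill a triangle of area $c^2/2$. An $\epsilon$-ball in the metric $\rms$ has area $2\pi\epsilon^2=8\pi\sigma^{-4}$. Every cover thus has $\Omega(\sigma^2)$ elements, whereas $N_1N_2\le e\sigma$.
\end{proof}

\end{document}
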